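\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tb}{t_{BEST}}

\begin{document}

\title{Straight-Through and Sparse Recovery:\\ a Short Proof for the Support Exploration Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The {\it Support Exploration Algorithm} (SEA) of Mohamed, Malgouyres, Emiya and Chaux applies the {\it straight-through estimator} (STE) to sparse least squares. Their main theorem states that, under a {\it Restricted Isometry Property} (RIP), SEA finds the true support from any initialization within an explicit number of iterations. We give a self-contained proof that fits on a page. It uses one inequality on the residual, and then compares two coordinates at a single iteration chosen by the pigeonhole principle. The proof also improves the constants of the theorem and removes one of its hypotheses.
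\end{abstract}

\section{Introduction}

\paragraph{Straight-through estimator.}
When a loss depends on its variable through a piecewise-constant map, its gradient carries no information. The STE \cite{bengio2013,courbariaux2015} replaces the derivative of that map by the identity. The resulting iterations may increase the loss, so the usual descent arguments do not apply to them.

\paragraph{Sparse support recovery.}
We are given $A\in\RR^{m\times n}$ and
\[
y=Ax^*+e,
\]
where the noise $e$ is arbitrary and the support $S^*$ of $x^*$ has at most $k$ elements. The task is to find a set of $k$ indices that contains $S^*$. Mohamed et al.~\cite{sea} designed SEA for this task. It selects the $k$ largest entries of a dense vector, fits $y$ on the corresponding columns, and updates the dense vector with the gradient at the fit. Theorem~4.1 of \cite{sea} gives conditions under which this succeeds.

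\paragraph{Proposed approach.}
Suppose that SEA fails during $N$ iterations. Then some index of $S^*$ is omitted at least $N/k$ times, and each omission pushes its entry in the same direction. At its last omission, this entry is still no larger than the entry of some index outside $S^*$, which has received only error terms. This one comparison bounds $N$.

\paragraph{Contributions.}
The main contribution is a short proof of \cite[Theorem~4.1]{sea} in its entirety: arbitrary initialization and step size, noise, iteration bound, and guarantees on the output. What we prove is Theorem~\ref{thm:main}, which is slightly stronger and has simpler constants. As an optional complement, a weighted form of the argument shows that, without noise, SEA recovers every $k$-sparse vector when the RIP constant of order $k+1$ is below $1/(3\sqrt{k})$.

\paragraph{Organization of the article.}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:method} recalls the algorithm. Section~\ref{sec:theory} states the results and compares the two proofs, and Section~\ref{sec:conclusion} concludes. The whole proof is in Appendices~\ref{app:prelim} to~\ref{app:cor}. The complement is in Appendix~\ref{app:complement}.

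\section{Related Works}\label{sec:related}

\paragraph{On the STE.}
The closest work is \cite{sea}, whose Appendix~C contains the only earlier proof of the theorem that we know of. Two of its ideas are kept here: the update is close to an ``oracle'' update that adds $x_i^*$ to each omitted entry, and progress is measured by counting omissions. For binary networks, Jeong, Xin and Yin \cite{jeong2025} likewise combine an entrywise bound on the update with a study of occupation times. Other analyses of the STE for quantized networks, such as \cite{yin2019,ying2026}, concern different algorithms.

\paragraph{On projected columns and the RIP.}
Our only lemma comes from the analysis of Orthogonal Matching Pursuit (OMP). Davenport and Wakin \cite[Lemma~3.3]{davenport2010} proved its noiseless form, with $\delta/(1-\delta)$ in place of the RIP constant $\delta$. It is also known that projecting away from selected columns does not worsen the RIP constant, see \cite{cai2011} and \cite[Lemma~4]{wen2017}. We claim no novelty for the lemma, and we include its proof.

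\paragraph{Position of the article.}
The proof in \cite{sea} works forward in time. It shows that each true index, once omitted often enough, remains selected up to a horizon fixed in advance. We look back from the last omission of one index, and so never have to show that an index remains selected. Testing a selection rule at the last time it applies is a familiar device, for instance in the analysis of bandit algorithms.

\section{Method}\label{sec:method}

\subsection{Notations}

We write $A_i$ for the $i$th column of $A$. For a set of indices $S$, $A_S$ and $x_S$ are the corresponding submatrix and subvector, and $P_S$ is the orthogonal projector onto the range of $A_S$. The RIP constant $\delta_l$ \cite{candes2005} is the least $\delta\geq0$ such that
\[
(1-\delta)\|x\|_2^2\leq\|Ax\|_2^2\leq(1+\delta)\|x\|_2^2
\]
for every $x$ with at most $l$ non-zero entries. The $l$-RIP means that $\delta_l<1$. Throughout, $1\leq|S^*|\leq k$ and
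\[
\mu=\min_{i\in S^*}|x_i^*|.
\]

\subsection{The Support Exploration Algorithm}

Given $\X^0\in\RR^n$ and $\eta>0$, iteration $t=0,1,\dots$ of SEA \cite[Algorithm~1]{sea} consists of three steps.
\begin{enumerate}
\item Let $S^t$ index the $k$ largest entries of $\X^t$ in absolute value. Ties may be broken in any way.
\item Let $x^t$ minimize $\|y-Ax\|_2$ among the vectors supported in $S^t$.
\item Set $\X^{t+1}=\X^t+\eta g^t$, where $g^t=A^T(y-Ax^t)$.
\end{enumerate}
The output $x^{\tb}$ is a computed iterate with the smallest residual $\|y-Ax^t\|_2$. Note that $Ax^t=P_{S^t}y$. We say that $i$ is {\it omitted} at iteration $t$ if $i\notin S^t$, and we set
\[
M=\|\X^0\|_\infty/\eta .
\]

\section{Theoretical Analysis}\label{sec:theory}

We first state the result in the form that the proof gives. We then deduce the theorem of \cite{sea} and compare the two arguments.

\begin{theorem}[Recovery - RIP case]\label{thm:main}
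Let $A$ have unit-norm columns and satisfy the $(2k+1)$-RIP. Set $\varepsilon=\delta_{2k+1}\|x^*\|_2+\|e\|_2$ and assume that
\begin{equation}\label{eq:cond}
(k+1)\,\varepsilon<\mu .
\end{equation}
Then, for every $\X^0$ and every $\eta>0$, we have $S^*\subseteq S^{t_s}$ for some
\[
t_s\leq T=\frac{k\,(2M+\mu)}{\mu-(k+1)\varepsilon}.
\]
If SEA runs for more than $T$ iterations, its output satisfies
\[
S^*\subseteq S^{\tb}\qquad\text{and}\qquad\|x^{\tb}-x^*\|_2\leq\frac{\|e\|_2}{\sqrt{1-\delta_k}}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. The condition \eqref{eq:cond} compares two speeds. Take $\eta=1$. While SEA fails, the most often omitted true entry advances at an average speed of at least $(\mu-\varepsilon)/k$. The entries outside $S^*$ move at speed at most $\varepsilon$. The first number exceeds the second exactly when \eqref{eq:cond} holds.

The statement in \cite{sea} uses the constants
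\[
\alpha_k^{RIP}=\delta_{2k+1}\Bigl(1+\frac{\delta_{2k}}{1-\delta_k}\Bigr)
\qquad\text{and}\qquad
\gamma_k^{RIP}=1+\delta_{2k+1}\frac{\sqrt{1+\delta_k}}{1-\delta_k}.
\]

\begin{corollary}[Theorem 4.1 of \cite{sea}]\label{cor:sea}
Let $A$ have unit-norm columns and satisfy the $(2k+1)$-RIP. Assume that
\begin{equation}\label{eq:rc}
\gamma_k^{RIP}\|e\|_2<\frac{\mu}{2k}-\alpha_k^{RIP}\|x^*\|_2 .
\end{equation}
Then, for every $\X^0$ and every $\eta>0$, we have $S^*\subseteq S^{t_s}$ for some
\[
t_s\leq T_{RIP}=\frac{2k\|\X^0\|_\infty/\eta+(k+1)\mu}{\mu-2k\bigl(\alpha_k^{RIP}\|x^*\|_2+\gamma_k^{RIP}\|e\|_2\bigr)}.
\]
If in addition $\mu>2\|e\|_2/\sqrt{1-\delta_{2k}}$ and SEA runs for more than $T_{RIP}$ iterations, then $S^*\subseteq S^{\tb}$ and $\|x^{\tb}-x^*\|_2\leq2\|e\|_2/\sqrt{1-\delta_k}$.
\end{corollary}

The deduction is in Appendix~\ref{app:cor}. It shows that the additional hypothesis on $\mu$ is unnecessary and that the error bound can be halved.

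Let us compare the proofs. The argument of \cite{sea} has three stages, and each becomes simpler.
\begin{itemize}
\item {\it Bounding the update.} Appendices~C.4.1 and~C.4.2 of \cite{sea} use five properties of RIP matrices, a lemma on the least-squares coefficients, and a case analysis. Here the coefficients are never estimated, because $g^t$ depends only on the residual. One application of the definition of the RIP suffices.
\item {\it Bounding the time.} Appendix~C.2 of \cite{sea} gives each true index a threshold that depends on the horizon, and proves that its counter freezes beyond that threshold. It then checks a fixed-point identity for the horizon and passes through two intermediate theorems. The single line \eqref{eq:race} replaces all of this.
\item {\it Identifying the output.} Appendix~C.4.3 of \cite{sea} needs a further RIP argument, and the additional hypothesis, to obtain $S^*\subseteq S^{\tb}$. Here this inclusion follows from the bound on $g^t$ already proved.
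\end{itemize}

Finally, Mohamed et al.\ point out two limitations of \eqref{eq:rc}. It excludes vectors whose non-zero entries have very different sizes, and it forces $\alpha_k^{RIP}<\frac12k^{-3/2}$ when $|S^*|=k$. Condition \eqref{eq:cond} has the same defects. Proposition~\ref{prop:weighted} shows that the range of the entries need only affect the number of iterations, and that a RIP constant of order $k^{-1/2}$ is enough.

\section{Conclusions and Perspectives}\label{sec:conclusion}

The recovery theorem for SEA follows from a standard property of least-squares residuals and the pigeonhole principle. Two questions are not addressed here. The first is whether a RIP constant independent of $k$ suffices when $\X^0=0$, as it does for Hard Thresholding Pursuit \cite{foucart2011}. The second is to explain the good performance on coherent matrices reported in \cite{sea}.

\begin{thebibliography}{99}

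\bibitem{bengio2013}
Y.~Bengio, N.~L\'eonard, and A.~Courville.
Estimating or propagating gradients through stochastic neurons for conditional computation.
arXiv:1308.3432, 2013.

\bibitem{cai2011}
T.~T. Cai and L.~Wang.
Orthogonal matching pursuit for sparse signal recovery with noise.
{\it IEEE Trans. Inf. Theory}, 57(7):4680--4688, 2011.

\bibitem{candes2005}
E.~J. Cand\`es and T.~Tao.
Decoding by linear programming.
{\it IEEE Trans. Inf. Theory}, 51(12):4203--4215, 2005.

\bibitem{courbariaux2015}
M.~Courbariaux, Y.~Bengio, and J.-P. David.
BinaryConnect: Training deep neural networks with binary weights during propagations.
In {\it Advances in Neural Information Processing Systems}, 2015.

\bibitem{davenport2010}
M.~A. Davenport and M.~B. Wakin.
Analysis of orthogonal matching pursuit using the restricted isometry property.
{\it IEEE Trans. Inf. Theory}, 56(9):4395--4401, 2010. arXiv:0909.0083.

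\bibitem{foucart2011}
S.~Foucart.
Hard thresholding pursuit: an algorithm for compressive sensing.
{\it SIAM J. Numer. Anal.}, 49(6):2543--2563, 2011.

\bibitem{jeong2025}
H.~Jeong, J.~Xin, and P.~Yin.
Beyond discreteness: Sample complexity analysis of straight-through estimator for 1-bit quantization.
arXiv:2505.18113, 2025.

\bibitem{sea}
M.~Mohamed, F.~Malgouyres, V.~Emiya, and C.~Chaux.
Straight-through meets sparse recovery: the support exploration algorithm.
In {\it International Conference on Machine Learning}, PMLR 235:35968--36011, 2024. arXiv:2301.13584.

\bibitem{wen2017}
J.~Wen, Z.~Zhou, J.~Wang, X.~Tang, and Q.~Mo.
A sharp condition for exact support recovery with orthogonal matching pursuit.
{\it IEEE Trans. Signal Process.}, 65(6):1370--1382, 2017. arXiv:1512.07248.

\bibitem{yin2019}
P.~Yin, J.~Lyu, S.~Zhang, S.~Osher, Y.~Qi, and J.~Xin.
Understanding straight-through estimator in training activation quantized neural nets.
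In {\it International Conference on Learning Representations}, 2019.

\bibitem{ying2026}
Y.~Ying.
Stability and generalization of straight-through estimators for training two-layer quantized neural networks.
arXiv:2609.06430, 2026.

\end{thebibliography}

\newpage
\appendix

\section{Proofs and Complements of the Theoretical Analysis}

Dividing every $\X^t$ by $\eta$ changes neither $S^t$ nor $x^t$. We therefore take $\eta=1$, so that $\X^{t+1}=\X^t+g^t$ and $\|\X^0\|_\infty=M$.

\subsection{Preliminaries}\label{app:prelim}

\begin{lemma}[Bound on the update]\label{lem:update}
Let $A$ and $\varepsilon$ be as in Theorem~\ref{thm:main}. For every $t$, we have $g_i^t=0$ if $i\in S^t$, and $|g_i^t-x_i^*|\leq\varepsilon$ if $i\notin S^t$.
\end{lemma}

\begin{proof}
Write $S=S^t$, $Q=I-P_S$ and $\delta=\delta_{2k+1}$. Then $g^t=A^TQy$ and $QA_S=0$, which gives the first claim.

For $i\notin S$, let $R=(S^*\cup\{i\})\setminus S$ and $B=QA_R$. For any $v$, we can write $Bv=A_Rv-A_Sw$ for some $w$. The sets $R$ and $S$ are disjoint and $|R\cup S|\leq2k+1$, so the RIP gives
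\[
(1-\delta)\|v\|_2^2\leq(1-\delta)\bigl(\|v\|_2^2+\|w\|_2^2\bigr)\leq\|Bv\|_2^2\leq\|A_Rv\|_2^2\leq(1+\delta)\|v\|_2^2 .
\]
Thus the symmetric matrix $B^TB-I$ has operator norm at most $\delta$. Since $Qy=Bx_R^*+Qe$ and $A_R^TB=B^TB$,
\[
g_R^t-x_R^*=(B^TB-I)x_R^*+A_R^TQe .
\]
As $\|A_i\|_2=1$, the entry of index $i$ is at most $\delta\|x^*\|_2+\|e\|_2$ in absolute value.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{SEA visits the true support.}
Let $N\geq1$ and suppose that none of $S^0,\dots,S^{N-1}$ contains $S^*$. By the pigeonhole principle, some $i\in S^*$ is omitted in at least $N/k$ of these iterations. Let $t<N$ be the last one in which $i$ is omitted. Since $|S^t|=k\geq|S^*|$ and $i\notin S^t$, there is some $j\in S^t\setminus S^*$, and the selection rule gives $|\X_i^t|\leq|\X_j^t|$.

By Lemma~\ref{lem:update}, entry $i$ moves only when $i$ is omitted, and it then moves by at least $\mu-\varepsilon>0$ in the direction of the sign of $x_i^*$. This has happened at least $N/k-1$ times before iteration $t$. Entry $j$ moves by at most $\varepsilon$ per iteration, because $x_j^*=0$. Hence
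\begin{equation}\label{eq:race}
\Bigl(\frac Nk-1\Bigr)(\mu-\varepsilon)-M\;\leq\;|\X_i^t|\;\leq\;|\X_j^t|\;\leq\;M+N\varepsilon .
\end{equation}
Rearranging gives $N\bigl(\mu-(k+1)\varepsilon\bigr)\leq k(2M+\mu-\varepsilon)$, so $N\leq T$. The value $N=\lfloor T\rfloor+1$ is therefore impossible, and $S^*\subseteq S^{t_s}$ for some $t_s\leq T$.

\paragraph{SEA returns the true support.}
A run of more than $T$ iterations computes $x^{t_s}$, and $\|y-Ax^{t_s}\|_2\leq\|y-Ax^*\|_2=\|e\|_2\leq\varepsilon$. At any iteration $t$ that omits some $i\in S^*$, the Cauchy--Schwarz inequality, Lemma~\ref{lem:update} and \eqref{eq:cond} give
\[
\|y-Ax^t\|_2\geq|g_i^t|\geq\mu-\varepsilon>\varepsilon .
\]
Hence $S=S^{\tb}$ contains $S^*$. The vector $x^{\tb}-x^*$ is then supported in $S$, and its image under $A$ is $P_Sy-Ax^*=P_Se$. The RIP gives $\sqrt{1-\delta_k}\,\|x^{\tb}-x^*\|_2\leq\|e\|_2$. \qed

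\subsection{Proof of Corollary~\ref{cor:sea}}\label{app:cor}

Since $\alpha_k^{RIP}\geq\delta_{2k+1}$, $\gamma_k^{RIP}\geq1$ and $2k\geq k+1$, condition \eqref{eq:rc} gives
\[
(k+1)\varepsilon\leq2k\bigl(\alpha_k^{RIP}\|x^*\|_2+\gamma_k^{RIP}\|e\|_2\bigr)<\mu .
\]
So \eqref{eq:cond} holds and $T\leq T_{RIP}$. Theorem~\ref{thm:main} gives all the conclusions. \qed

\subsection{Complement: Entries of Arbitrary Sizes}\label{app:complement}

Nothing above depends on this section. We run the same argument, now weighting each omission by the size of the omitted coefficient.

\begin{proposition}[Recovery - weighted omissions]\label{prop:weighted}
Let $A$ have unit-norm columns and $\delta=\delta_{k+1}<1/(3\sqrt k)$, so that
\[
\rho=\sqrt k\,\delta+\frac{k\delta^2}{1-\delta}<\frac13+\frac16=\frac12 .
\]
If $2k\|e\|_2<(1-2\rho)\mu$, then the conclusions of Theorem~\ref{thm:main} hold with $T$ replaced by
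\[
T'=\frac{k\,(2M+\|x^*\|_\infty)}{(1-2\rho)\mu-2k\|e\|_2}.
\]
\end{proposition}

When $e=0$ there is no condition on $x^*$ beyond sparsity. The condition on $A$ is then the one obtained for OMP in \cite[Theorem~3.1]{davenport2010}.

\begin{proof}
Let $G=A^TA-I$, whose diagonal is zero. If $|S|\leq k$ and $j\notin S$, then $A_S^TA_j$ is part of a column of the principal submatrix of $G$ indexed by $S\cup\{j\}$. Hence $\|A_S^TA_j\|_2\leq\delta$, and
\[
\|P_SA_j\|_2^2=\bigl\langle A_S^TA_j,(A_S^TA_S)^{-1}A_S^TA_j\bigr\rangle\leq\frac{\delta^2}{1-\delta}.
\]
Set $K_{jl}=|G_{jl}|+\delta^2/(1-\delta)$. The bound $\|A_S^TA_j\|_2\leq\delta$ for $S=S^*\setminus\{j\}$ and the Cauchy--Schwarz inequality give $\sum_{l\in S^*}K_{jl}\leq\rho$ for every $j$.

For $j\notin S^t$ and $P=P_{S^t}$, expanding $g_j^t=\langle A_j,(I-P)y\rangle$ gives
\[
g_j^t-x_j^*=\sum_{l\in S^*\setminus S^t}\bigl(G_{jl}-\langle PA_j,PA_l\rangle\bigr)x_l^*+\langle A_j,(I-P)e\rangle ,
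\]
and therefore
\begin{equation}\label{eq:weighted}
|g_j^t-x_j^*|\leq\sum_{l\in S^*\setminus S^t}K_{jl}|x_l^*|+\|e\|_2 .
\end{equation}
As before, $g_j^t=0$ for $j\in S^t$.

Let $N\geq1$ and suppose that none of $S^0,\dots,S^{N-1}$ contains $S^*$. Let $c_l$ be the number of these sets that omit $l$. Choose $i\in S^*$ maximizing $c_i|x_i^*|$ and call the maximum $W$. By the pigeonhole principle, $W\geq N\mu/k$. For any index $j$, the sum of \eqref{eq:weighted} over the iterations $t<N$ that omit $j$ is at most
\[
\sum_{l\in S^*}K_{jl}\,c_l|x_l^*|+N\|e\|_2\leq\rho W+N\|e\|_2=:E .
\]
At the last iteration $t<N$ that omits $i$, and for $j\in S^t\setminus S^*$, the comparison \eqref{eq:race} becomes
\[
W-|x_i^*|-M-E\leq|\X_i^t|\leq|\X_j^t|\leq M+E .
\]
Thus $(1-2\rho)N\mu/k\leq(1-2\rho)W\leq2M+\|x^*\|_\infty+2N\|e\|_2$, which gives $N\leq T'$. So $S^*\subseteq S^{t_s}$ for some $t_s\leq T'$.

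Finally, if $S^*\not\subseteq S^t$, apply \eqref{eq:weighted} to an index $j\in S^*\setminus S^t$ maximizing $|x_j^*|$. This gives
\[
\|y-Ax^t\|_2\geq|g_j^t|\geq(1-\rho)\mu-\|e\|_2>\|e\|_2\geq\|y-Ax^{t_s}\|_2 .
\]
After more than $T'$ iterations we therefore have $S^*\subseteq S^{\tb}$, and the error bound follows as in Appendix~\ref{app:main}.
\end{proof}

\end{document}
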